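# Limits of Bayesian Model Averaging in Genetic Association Analysis: Number of Models and SNP Set Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen (2014) tests a set of $p$ SNPs by averaging the Bayes factors of burden, SKAT and single-variant models, each a zero-mean Gaussian prior on the effects. We determine how much can be gained by averaging over more Gaussian priors. We take the variance components as known, let $p\to\infty$, and count a signal as detected when the averaged Bayes factor diverges. For independent sparse effects of equal standardized size, and any linkage disequilibrium matrix with largest eigenvalue $p^{o(1)}$, we find the exact detection boundary attainable with $\exp(p^\gamma)$ priors, $0<\gamma<1/2$. For uncorrelated SNPs we treat every i.i.d. distribution of standardized effects. There, no average of at most $\exp(p^{3/2-\sqrt2})$ priors improves on Wen's average, suitably scaled, by more than a polylogarithmic factor in the number of causal variants required. The exponent $3/2-\sqrt2$ is sharp. The lower bounds concern the size of the Bayes factor, not its permutation $p$-value.

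## 1 Introduction

The variants in a gene can affect a trait in several ways, and different tests target different patterns. Burden tests (Madsen and Browning, 2009) look for effects with a common sign. SKAT (Wu *et al.*, 2011) allows both signs. Averages of single-variant Bayes factors (Servin and Stephens, 2007) look for one strong effect. Because the pattern is unknown, tests are routinely combined (Lee *et al.*, 2012; Liu *et al.*, 2023).

Wen (2014) placed these three alternatives in one Bayesian linear mixed model (BLMM). Each is specified by a prior covariance matrix, each has an explicit Bayes factor, and the evidence is combined by averaging. His simulations show gains from learning the weights and from an average that includes the single-variant models. Since any covariance matrix can be added, it is natural to ask how much further a longer and better chosen list could go.

There is room for improvement. Against moderately sparse effects, tests based on a sum of squares or on the largest statistic fall short of the optimal detection boundary (Ingster, 1997; Donoho and Jin, 2004; Arias-Castro *et al.*, 2011). Higher criticism attains that boundary, as does the product likelihood ratio of Hu *et al.* (2021). Cai and Wu (2014) determine the optimal boundary for general sparse mixtures, and Li and Fithian (2020) identify effect distributions for which the maximum test is optimal. These results concern either particular statistics or all tests. We know of no earlier bound for the best model average of a given size.

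In this paper, we prove such a bound and construct averages that match it. The gain from additional models comes very late. For moderately sparse effects, the boundary does not move until the logarithm of the number of models is a positive power of $p$. It reaches the Ingster–Donoho–Jin boundary only when that logarithm has the same exponent as the number of causal variants. We first give this trade-off for equal effect sizes, allowing linkage disequilibrium (LD) with largest eigenvalue $p^{o(1)}$. For uncorrelated SNPs we then treat arbitrary effect distributions, and show that priors with independent effects follow a less favorable trade-off.

## 2 Model and Notations

The BLMM is
$$
\mathbf y=\mathbf X\boldsymbol\alpha+\mathbf G\boldsymbol\beta+\mathbf u+\mathbf e,\qquad \mathbf u\sim{\rm N}(0,\lambda\tau^{-1}\mathbf K),\quad \mathbf e\sim{\rm N}(0,\tau^{-1}\mathbf I),
$$
where $\mathbf G$ holds the genotypes of $p$ SNPs, $\mathbf K$ is the kinship matrix and $\boldsymbol\alpha$ has a flat prior. We take $\lambda$ and $\tau$ as known, as in Lemma 1 of Wen (2014). Whitening and projecting out the covariates gives
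$$
\tilde{\mathbf y}\sim{\rm N}(\mathbf D\boldsymbol\mu,\mathbf I).
$$
The columns of $\mathbf D$ are the adjusted genotypes scaled to unit length, and the *standardized effect* $\mu_j$ is $\beta_j$ rescaled accordingly. We write $\mathbf R=\mathbf D'\mathbf D$ for the LD matrix and $\mathbf z=\mathbf D'\tilde{\mathbf y}$ for the single-SNP score statistics.

The prior $\boldsymbol\mu\sim{\rm N}(0,\mathbf W)$ has Bayes factor
$$
{\rm BF}(\mathbf W)=\int \exp\left(\mathbf b'\mathbf z-\tfrac12\mathbf b'\mathbf R\mathbf b\right){\rm N}(d\mathbf b;0,\mathbf W)
$$
against $\boldsymbol\mu=0$. When $\mathbf R=\mathbf I$, this is
$$
{\rm BF}(\mathbf W)=|\mathbf I-\mathbf A|^{1/2}\exp\left(\tfrac12\mathbf z'\mathbf A\mathbf z\right),\qquad \mathbf A=\mathbf W(\mathbf I+\mathbf W)^{-1}.\tag{2.1}
$$

A *list* of size $k$ consists of positive semidefinite matrices $\mathbf W_1,\dots,\mathbf W_k$ and probabilities $\pi_1,\dots,\pi_k$. Its Bayes factor is $\overline{\rm BF}=\sum_i\pi_i{\rm BF}(\mathbf W_i)$.

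Put $t=\sqrt{2\log p}$. The *baseline list* is the three-way average in Appendix F of Wen (2014), with equal SNP weights and the following scales:

- the burden model $\mathbf W_b=\mathbf 1\mathbf 1'/p$, with weight $1/3$;
- the SKAT model $\mathbf W_s=p^{-1/2}\mathbf I$, with weight $1/3$;
- the $p$ single-variant models, which give one SNP prior variance $t^2$, each with weight $1/(3p)$.

Under the alternative, the $\mu_j$ are i.i.d. from a distribution $F$ that may depend on $p$. A sequence of lists *detects* $F$ if $\overline{\rm BF}\to\infty$ in probability. It *misses* $F$ if
$$
\limsup_{p\to\infty}\Pr(\overline{\rm BF}\ge u)\le 1/u\qquad\text{for every }u>1.
$$
Thus a list that misses $F$ obeys, under the alternative, the bound that Markov's inequality gives under the null.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Restrictions on list size are understood to hold for all large $p$.

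## 3 Model Averaging in the BLMM

Fix $1/2<s<1$ and $r>0$. In the *sparse alternative*, each SNP is causal independently with probability $p^{-s}$. A causal SNP has $\mu_j=\pm\sqrt{2r\log p}$, and the signs are i.i.d. with any bias.

Let $r_{\max}(s)=(1-\sqrt{1-s})^2$ and $0<\gamma<1/2$. For $s\ge3/4$, set $r_\gamma(s)=r_{\max}(s)$. For $1/2<s<3/4$, set
$$
r_\gamma(s)=\begin{cases}
r_{\max}(s), & \gamma\le r_{\max}(s),\\[3pt]
\dfrac{(s-\gamma)^2}{4(1-\sqrt\gamma)^2}, & r_{\max}(s)\le\gamma\le\frac14,\\[9pt]
\dfrac{(s-\gamma)^2}{2-4\gamma}, & \frac14\le\gamma\le1-s,\\[7pt]
s-\frac12, & \gamma\ge1-s.
\end{cases}\tag{3.1}
$$
Our first result says that this is the exact boundary for $\exp(p^\gamma)$ models. The proof is completed in Appendix C.

**PROPOSITION 1.** *Fix $0<\gamma<1/2$ and suppose that $\|\mathbf R\|=p^{o(1)}$. The following hold for the sparse alternative.*

*(a) If $r<r_\gamma(s)$, every sequence of lists of size at most $\exp(p^\gamma)$ misses it.*

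*(b) There is a sequence of lists of size at most $\exp(p^\gamma)$, depending only on $\mathbf R$ and $\gamma$, that detects it whenever $r>r_\gamma(s)$.*

*(c) The baseline list detects it whenever $r>r_{\max}(s)$.*

**Remark 1.** For every $s>1/2$ we have $r_{\max}(s)>3/2-\sqrt2\approx0.086$. Hence no list of at most $\exp(p^{3/2-\sqrt2})$ models has a better boundary than the $p+2$ baseline models. This covers all lists of polynomial size, such as polynomial grids of SKAT-O priors or all models with a bounded number of causal SNPs.

**Remark 2.** The lists in part (a) may be chosen with knowledge of $F$. The bound is uniform over lists, so it also holds when the matrices and weights are learned from independent data.

**Remark 3.** The LD condition holds for banded or block-diagonal $\mathbf R$ of width $p^{o(1)}$, however strong the local correlations are.

### 3.1 Connection with frequentist detection boundaries

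It is convenient to express a boundary as the critical value of $s$ at a given $x=\sqrt r$. For $\mathbf R=\mathbf I$, the boundaries of the maximum test and of the optimal test are (Donoho and Jin, 2004)
$$
\theta_{\max}(x)=1-(1-x)_+^2,\qquad \theta_{\rm opt}(x)=\theta_{\max}(x)+2\left(\tfrac12-x\right)_+^2.
$$
Define
$$
B_\gamma(x)=\begin{cases}\theta_{\max}(x)+(\sqrt\gamma-x)_+^2,&0<\gamma\le\frac14,\\[3pt] \theta_{\rm opt}(x)-\left(\sqrt{\frac12-\gamma}-x\right)_+^2,&\frac14\le\gamma<\frac12,\end{cases}
$$
and put
$$
\theta_\gamma=\max\{\tfrac12,B_\gamma\},\qquad\theta_0=\max\{\tfrac12,\theta_{\max}\}.
$$
The function $\theta_\gamma$ is continuous and nondecreasing, and it is strictly increasing where it lies in $(1/2,1)$. Solving $\theta_\gamma(\sqrt r)=s$ gives (3.1).

The graph of $B_\gamma$ has a simple construction. From the point $(0,\gamma)$, draw the tangent to $\theta_{\max}$ if $\gamma\le1/4$, and to the convex part of $\theta_{\rm opt}$ otherwise. Follow the tangent to the point of contact, and the curve from there on.

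The lower bound rests on two observations. First, in a list of size $e^L$, only priors whose posteriors put appreciable effects on about $L$ SNPs or fewer can contribute. Second, below the boundary, the alternative is indistinguishable from a law under which each such SNP multiplies the expected evidence by much less than $1+1/L$.

## 4 SNP Set Analysis with General Effect Distributions

In this section $\mathbf R=\mathbf I$, and $F$ is arbitrary. It may be dense or sparse, asymmetric, or spread over many scales. For a boundary function $\theta$ and $\mu\sim F$, define
$$
S(F;\theta)=\sqrt p\,\big|E[\mu\,1(|\mu|\le1)]\big|+E\left[\min(\mu^2,1)\,p^{\theta(|\mu|/t)}\right].
$$

### 4.1 Arbitrary lists

We first describe the list that attains the bound. Draw $\eta$ uniformly from $\{2^{-i}:1\le i\le\log_2p\}$. Given $\eta$, draw $\mathbf v\in\{0,1,-1\}^p$ with independent entries, each equal to $1$ or $-1$ with probability $\eta/2$ apiece. Condition this joint law on $\mathbf v$ having at most $d=p^\gamma/t^3$ nonzero entries.

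The *signed burden list* gives half of its weight to the baseline list. It spreads the other half over the matrices $t^2\mathbf v\mathbf v'$ according to this law. Its size is at most $p+2+(2p+1)^d\le\exp(p^\gamma)$.

**PROPOSITION 2.** *Let $\mathbf R=\mathbf I$ and fix $0<\gamma<1/2$.*

*(a) If $S(F;\theta_\gamma)\le t^{-12}$, every sequence of lists of size at most $\exp(p^\gamma)$ misses $F$.*

*(b) If $S(F;\theta_\gamma)\ge t^{12}$, the signed burden list detects $F$.*

*(c) If $S(F;\theta_0)\ge t^8$, the baseline list detects $F$.*

Part (a) is proved in Appendix A and the other parts in Appendix B. We have not optimized the powers of $t$. The proposition implies that the baseline list is nearly optimal for all effect distributions at once.

**COROLLARY 1.** *Let $\mathbf R=\mathbf I$ and $\gamma_0=3/2-\sqrt2$. Write $F_\epsilon=(1-\epsilon)\delta_0+\epsilon H$, where the distribution $H$ and the fraction $\epsilon\le t^{-20}$ may depend on $p$. If some sequence of lists of size at most $\exp(p^{\gamma_0})$ detects $F_\epsilon$, then the baseline list detects $F_{t^{20}\epsilon}$. For every larger exponent the statement fails, even with a small enough positive power of $p$ in place of $t^{20}$.*

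*Proof.* Let $x_0=\sqrt{\gamma_0}=1-1/\sqrt2$, so that $\theta_{\max}(x_0)=1/2$. The function $B_{\gamma_0}$ is nondecreasing and equals $\theta_{\max}$ on $[x_0,\infty)$. Hence $\theta_{\gamma_0}=\theta_0$. By part (a), applied along subsequences, detection forces $S(F_\epsilon;\theta_0)>t^{-12}$ for all large $p$. Since $S(F_\epsilon;\theta_0)$ is proportional to $\epsilon$, part (c) gives the first claim.

If $\gamma_0<\gamma<1/2$, then $\theta_\gamma(x_0)>1/2=\theta_0(x_0)$. Take the sparse alternative with $r=x_0^2$ and $1/2<s<\theta_\gamma(x_0)$. Part (b) detects it. By part (a) with exponent $\gamma_0$, the baseline list misses it even after the causal fraction is multiplied by $p^c$, for any $0<c<s-1/2$. ∎

### 4.2 Lists of models with independent effects

Weighted SKAT priors and the components of spike-and-slab priors have diagonal covariance. Call a list *diagonal* if all its matrices but at most one are diagonal. The exception leaves room for the burden model. Define
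$$
\theta^{\rm d}_\gamma(x)=\max\left\{\tfrac12,\ \theta_{\max}(x)+(\gamma-x)_+^2/\gamma\right\}.
$$
The *subset list* is obtained from the signed burden list by replacing each added matrix $t^2\mathbf v\mathbf v'$ with $\frac{1-\gamma}{\gamma}{\rm diag}(|v_1|,\dots,|v_p|)$.

**PROPOSITION 3.** *Let $\mathbf R=\mathbf I$ and fix $0<\gamma<1/2$.*

*(a) If $S(F;\theta^{\rm d}_\gamma)\le t^{-12}$, every sequence of diagonal lists of size at most $\exp(p^\gamma)$ misses $F$.*

*(b) If $S(F;\theta^{\rm d}_\gamma)\ge t^{12}$, the subset list detects $F$.*

The proof is also in Appendices A and B.

**Remark 4.** We have $\theta^{\rm d}_\gamma=\theta_0$ exactly when $\gamma\le1-1/\sqrt2$. For diagonal lists, the sharp exponent in Corollary 1 therefore rises from about $0.086$ to about $0.293$.

**Remark 5.** For the sparse alternative with $s<3/4$, the boundary for diagonal lists is $r_{\max}(s)$ when $\gamma\le1-\sqrt{1-s}$, and $\gamma(s-\gamma)/(1-\gamma)$ otherwise. It exceeds $s-1/2$ for every $\gamma<1/2$. Thus burden models can use a given list size better than SKAT models, even when the true effects have independent random signs.

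## 5 Numerical Illustration

Table 1 evaluates the asymptotic boundaries from their formulas. For a fixed effect on the trait, $\mu_j^2$ grows in proportion to the effective sample size, so ratios of entries are ratios of required sample sizes.

| $s$ | Lists | $\gamma=0.1$ | $0.2$ | $0.3$ | $0.4$ | $0.45$ | Optimal test |
|---|---|---|---|---|---|---|---|
| 0.55 | arbitrary | 0.1084 | 0.1002 | 0.0781 | 0.0563 | 0.0500 | 0.0500 |
| 0.55 | diagonal | 0.1084 | 0.1084 | 0.1084 | 0.1000 | 0.0818 | 0.0500 |
| 0.60 | arbitrary | 0.1351 | 0.1309 | 0.1125 | 0.1000 | 0.1000 | 0.1000 |
| 0.60 | diagonal | 0.1351 | 0.1351 | 0.1351 | 0.1333 | 0.1227 | 0.1000 |

*Table 1: Critical $r$ for the best list of size $\exp(p^\gamma)$ when $\mathbf R=\mathbf I$. The entries at $\gamma=0.1$ are also those of the baseline list.*

At $s=0.55$, every list of polynomial size needs more than twice the sample size of the optimal test. The ratio is unbounded as $s\downarrow1/2$.

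## 6 Discussion

The burden, SKAT and single-variant models were introduced for separate genetic reasons. Corollary 1 shows that, for uncorrelated SNPs with i.i.d. effects, they already capture what any short list of Gaussian priors can detect, up to logarithmic factors. Further gains in the boundary require lists too long to enumerate. Such lists can still be practical when they have product structure, as ours do. The bounds count models and do not limit computing time.

The results are asymptotic and do not rule out useful gains at a fixed $p$. They assume known variance components and identically distributed standardized effects, so they do not address annotations that distinguish SNPs in advance. They apply when the Bayes factor is used at face value, as in posterior odds. A test that calibrates $\overline{\rm BF}$ by permutation can respond to changes too small to count as evidence, and is not covered.

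## Appendix A. Derivation of the Lower Bounds

In all appendices, $p$ is large, and $c,C$ are positive constants depending at most on $\gamma$. The variable $N$ is standard normal with density $\varphi$, and $E[Y;\mathcal E]$ means $E[Y1_{\mathcal E}]$. We repeatedly use $e^{t^2/2}=p$ and the bounds
$$
\Pr(|N|>u)\le e^{-u^2/2},\qquad \Pr(N>u)\ge \frac{c\,e^{-u^2/2}}{1+u}\qquad(u\ge0).
$$
In Appendices A and B, $\mathbf R=\mathbf I$.

### A.1 A surrogate for the alternative

The hypotheses of Propositions 2(a) and 3(a) both imply $S:=S(F;\theta_0)\le t^{-12}$. Since $\theta_0=1$ on $[1,\infty)$, we have $pF(|\mu|>t)\le S$. Resetting effects with $|\mu|>t$ to zero changes the law of $\mathbf z$ by at most $S$ in total variation, and does not increase any $S(F;\theta)$. We may therefore assume $|\mu|\le t$.

The definition of $S(F;\theta)$ then gives
$$
\max\big\{|E\mu|,\ |E[\mu;|\mu|\le1/t]|\big\}\le tSp^{-1/2},\qquad E\mu^2\le t^2Sp^{-1/2},\tag{A.1}
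$$
$$
E\big[p^{\theta(|\mu|/t)};|\mu|>1/t\big]\le t^2S(F;\theta).\tag{A.2}
$$
Let $P$ be the law of $\mu+N$, and define
$$
\psi(z)=1(|z|\le t)\,E\big[e^{\mu z-\mu^2/2};|\mu|>1/t\big],\qquad
h(z)=\begin{cases}e^{z^2/4}/(t\sqrt p),&|z|\le t,\\ 1,&|z|>t.\end{cases}
$$
Note that $0\le h\le1$. We will delete a fraction $h(z)$ of the mass of $P$ at $z$. Truncation at $t$ goes back to Ingster (1997), and $e^{z^2/4}$ is essentially the score that Hu *et al.* (2021) use for detection.

**LEMMA 1.** *There is a law $Q$ with density $\ell_Q\varphi$ such that, writing*
$$
M(b)=E_Q\,e^{bZ-b^2/2}=E\,\ell_Q(b+N),
$$
*the following hold.*

*(i) The total variation distance between $P^{\otimes m}$ and $Q^{\otimes m}$ tends to zero, uniformly in $m\le p$.*

*(ii) $Q$ has mean zero and variance at most one, and $M(b)\le1$ for $|b|\le1/(2t)$.*

*(iii) $\ell_Q\le1+tp^{-1/2}-h+\psi\le1+2t^{-10}$.*

*Proof.* The density of $P$ is $\ell\varphi$, where $\ell(z)=Ee^{\mu z-\mu^2/2}$. For $|z|\le t$ we have $e^{\mu z-\mu^2/2}\le p^{\theta_{\max}(|\mu|/t)}$, so $\psi\le t^{-10}$ by (A.2). For $|\mu|\le1/t$ and $|z|\le t$ we have $e^{\mu z}\le1+\mu z+\mu^2z^2$. With (A.1), this gives
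$$
\ell\le1+p^{-1/2}+\psi\le2\quad\text{on }[-t,t].\tag{A.3}
$$
Also,
$$
P(|Z|>t)\le\Pr(|N|>t-1/t)+E\big[p^{\theta_{\max}(|\mu|/t)-1};|\mu|>1/t\big]\le \frac{C}{tp},
$$
where the first term is bounded by Mills' inequality. Put $\rho=(tp)^{-1/2}$. The last two displays and (A.1) give
$$
\|h\|_{L^2(P)}\le C\rho,\qquad|E\mu|+E\mu^2\le\rho.
$$

For $|a|\le1/t$ and $0\le\omega\le1/t^2$, define probability laws
$$
dP_{a,\omega}\propto e^{az-\omega z^2/2}\,dP,\qquad dQ_{a,\omega}\propto(1-h)\,e^{az-\omega z^2/2}\,dP.
$$
The law $P_{a,\omega}$ is a mixture of ${\rm N}\big(\frac{\mu+a}{1+\omega},\frac1{1+\omega}\big)$ over $F$ reweighted by
$$
\exp\{(a\mu-\omega\mu^2/2)/(1+\omega)\}.
$$
This weight lies in $[e^{-3/2},e^{3/2}]$ and differs from one by at most $C|\mu|$. The reweighted first two moments of $\mu$ are therefore $O(\rho)$. Hence $P_{a,\omega}$ has mean $a/(1+\omega)+O(\rho)$ and variance $1/(1+\omega)+O(\rho)$.

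We have $\int(1+z^4)e^{2|z|/t}\,dP\le C$, because $|\mu|\le t$ and $E\mu^4\le1$. By Cauchy–Schwarz, inserting $1-h$ changes $\int z^je^{az-\omega z^2/2}dP$ by $O(\rho)$ for $j=0,1,2$. The integral with $j=0$ is bounded below by Jensen's inequality. So there is an absolute constant $C_1$ with
$$
\left|{\rm mean}(Q_{a,\omega})-\frac a{1+\omega}\right|\le C_1\rho,\qquad
\left|{\rm var}(Q_{a,\omega})-\frac1{1+\omega}\right|\le C_1\rho.
$$

Take $\omega=2C_1\rho$. Then the variance is at most one for all $|a|\le1/t$. By continuity, the mean vanishes at some $a_0$ with $|a_0|\le2C_1\rho$. Set $Q=Q_{a_0,\omega}$. The second derivative of its log moment generating function at $b$ is ${\rm var}(Q_{a_0+b,\omega})$, which proves (ii).

Let $g=(1-h)e^{a_0z-\omega z^2/2}$, so that $dQ/dP=g/E_Pg$. We have $|g-1|\le h+C\rho(1+z^2)$, and hence $\|g-1\|_{L^2(P)}\le C\rho$. Thus $\chi^2(Q,P)\le C/(tp)$ and $\chi^2(Q^{\otimes m},P^{\otimes m})\le e^{C/t}-1$, which proves (i).

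Finally, $dQ/dP\le(1+Ct\rho)(1-h)$ and $t\rho=o(tp^{-1/2})$. With (A.3), this proves (iii) on $[-t,t]$. Outside that interval $\ell_Q=0$. ∎

### A.2 Members of a list that can contribute

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $\mathbf z$ has independent centered coordinates with sub-Gaussian norms bounded by an absolute constant, then
$$
\Pr\big(|\mathbf z'\mathbf B\mathbf z-E\,\mathbf z'\mathbf B\mathbf z|>u\big)\le2\exp\left\{-c\min\left(\frac{u^2}{\|\mathbf B\|_F^2},\frac u{\|\mathbf B\|}\right)\right\}.
$$
It applies to coordinates with law $Q$, whose density is at most $2\varphi$.

**LEMMA 2.** *Let $\mathbf z$ have any finite number of independent coordinates, each with law $Q$ or ${\rm N}(0,1)$. Consider a list of size at most $e^L$, $L\ge1$, with Bayes factors (2.1). There are an absolute constant $C_2$ and an event $\mathcal E$ of probability at least $1-2e^{-L}$ with these properties.*

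*(i) On $\mathcal E$, every member with $\|\mathbf A\|_F^2>C_2L$ has ${\rm BF}\le1$.*

*(ii) If $\sup_bM(b)\le1+\delta$, every other member has*
$$
E[{\rm BF};\mathcal E]\le(1-C/t)^{-1}\exp(\delta t^5L).
$$

*Proof.* We have $0\preceq\mathbf A\preceq\mathbf I$ and $E\,\mathbf z'\mathbf A\mathbf z\le{\rm tr}\,\mathbf A$. Since $\log(1-a)\le-a-a^2/2$,
$$
\log{\rm BF}\le\tfrac12(\mathbf z'\mathbf A\mathbf z-{\rm tr}\,\mathbf A)-\tfrac14\|\mathbf A\|_F^2.
$$
Hanson–Wright gives $\Pr({\rm BF}>1)\le2\exp(-c\|\mathbf A\|_F^2)$. For $C_2$ large, this is at most $2e^{-2L}$ for the members in (i).

For any other member, both ${\rm tr}\,\mathbf A^2$ and $\|\mathbf A^2\|_F^2$ are at most $C_2L$. Hanson–Wright applied to $\mathbf A^2$ gives $|\mathbf A\mathbf z|^2\le CL$ except with probability $2e^{-2L}$. Let $\mathcal E$ be the event that none of these exceptions occurs. A union bound gives its probability and proves (i).

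Now fix a member covered by (ii), and let $n(\mathbf b)=\#\{j:|b_j|>1/(2t)\}$. Under its prior, the posterior of $\mathbf b$ is ${\rm N}(\mathbf A\mathbf z,\mathbf A)$. Apply Markov's inequality to the squared posterior means and to the fourth powers of the posterior fluctuations. On $\mathcal E$, this gives
$$
E[n(\mathbf b)\mid\mathbf z]\le(4t)^2|\mathbf A\mathbf z|^2+3(4t)^4\sum_jA_{jj}^2\le Ct^4L.
$$
The posterior probability of $n(\mathbf b)\le t^5L$ is thus at least $1-C/t$. Equivalently, on $\mathcal E$,
$$
(1-C/t)\,{\rm BF}\le\int_{n(\mathbf b)\le t^5L}e^{\mathbf b'\mathbf z-|\mathbf b|^2/2}\,{\rm N}(d\mathbf b;0,\mathbf W).
$$
For fixed $\mathbf b$, the expectation of the integrand is the product of $M(b_j)$ over the coordinates with law $Q$. By Lemma 1(ii), it is at most $(1+\delta)^{n(\mathbf b)}$. Integrating proves (ii). ∎

### A.3 Proof of Proposition 2(a)

For $0\le x\le1$ and $y\ge0$, define
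$$
\Gamma(y)=(1-y)_+^2-2\left(\tfrac12-y\right)_+^2,\qquad\Lambda(x,y)=2xy-(x+y-1)_+^2.
$$
Thus $\Gamma(y)=1/2-y^2$ for $y\le1/2$, and $\Gamma$ decreases from $1/2$ to $0$ on $[0,1]$. The solution of $\Gamma(y)=\gamma$ is $y_\gamma=1-\sqrt\gamma$ if $\gamma\le1/4$, and $y_\gamma=\sqrt{1/2-\gamma}$ otherwise.

**LEMMA 3.** *For these $x$ and $y$, $\ \Lambda(x,y)+\min\{\gamma,\Gamma(y)\}\le B_\gamma(x)$.*

*Proof.* Expanding the squares gives
$$
\Lambda(x,y)=\theta_{\max}(x)-(1-y)^2+(1-x-y)_+^2.
$$
For $y\ge1$, the claim follows from $\Gamma(y)=0$ and $\theta_{\max}\le B_\gamma$. On $[0,1]$, $\Lambda$ is nondecreasing in $y$, so it suffices to consider $y_\gamma\le y\le1$. There the left side equals
$$
\theta_{\max}(x)+(1-x-y)_+^2-2\left(\tfrac12-y\right)_+^2.
$$
If $x\ge1/2$, this is at most $\theta_{\max}(x)$. If $x<1/2$, it equals $1/2+x^2-(y-x)^2$ for $y\le1/2$ and is nonincreasing for $y\ge1/2$. Its maximum is then attained at $y=\max(x,y_\gamma)$ and equals $B_\gamma(x)$. ∎

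Let $|b|=yt$. If $y\le1/2$, then
$$
E\big[e^{(b+N)^2/4};|b+N|\le t\big]=\sqrt2\,e^{b^2/2}\Pr(|2b+\sqrt2N|\le t)\ge cp^{y^2}.
$$
If $y>1/2$, then $\Pr(|b+N|>t)\ge ct^{-1}p^{-(1-y)_+^2}$. In both cases,
$$
E\,h(b+N)\ge ct^{-1}p^{-\Gamma(y)}.\tag{A.4}
$$

For a fixed effect with $|\mu|=xt$,
$$
E\big[e^{\mu(b+N)-\mu^2/2};|b+N|\le t\big]=e^{-(\mu^2+b^2)/2}\int_{-t}^te^{(\mu+b)z}\varphi(z)\,dz.
$$
This is largest when $\mu$ and $b$ have the same sign. It then equals $p^{2xy}\Pr(|(x+y)t+N|\le t)\le p^{\Lambda(x,y)}$. By Lemma 3 and (A.2),
$$
E\,\psi(b+N)\le t^{-10}\big(p^{-\gamma}+p^{-\Gamma(y)}\big).
$$
The second term is smaller than the right side of (A.4). Since $\gamma<1/2$, Lemma 1(iii) gives
$$
\sup_bM(b)\le1+2t^{-10}p^{-\gamma}.
$$

Lemma 2 with $L=p^\gamma$ now gives $E[\overline{\rm BF};\mathcal E]\le1+o(1)$ under $Q^{\otimes p}$, with $\Pr(\mathcal E)\to1$. Markov's inequality and Lemma 1(i) finish the proof. ∎

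The error terms do not depend on the list. The same proof applies when $\mathbf z$ has at most $p$ coordinates with law $P$ and any number of further independent ${\rm N}(0,1)$ coordinates. We use this form in Appendix C.

### A.4 Proof of Proposition 3(a)

The one member that may be non-diagonal is handled by Lemma 2 with $L=t$ and $\delta=2t^{-10}$. For the others, by Lemma 2(i), it suffices to show that $E_Q{\rm BF}\le1+o(1)$ uniformly over $\mathbf W={\rm diag}(w_j)$ with $\|\mathbf A\|_F^2\le C_2p^\gamma$. This expectation is $\prod_jm(w_j)$, where
$$
m(w)=E\,M(\sqrt wN)=E\,\ell_Q(\sqrt{1+w}\,N).
$$

If $w\le1/(8t^4)$, then $\Pr(|\sqrt wN|>1/(2t))\le p^{-2}$. Lemma 1(ii) and (iii) give $m(w)\le1+p^{-2}$. The bound on $\|\mathbf A\|_F$ allows at most $Ct^8p^\gamma$ larger entries.

For a larger entry, put $u=1/(1+w)$ and $Y=N/\sqrt u$. Then $Eh(Y)\ge\Pr(|Y|>t)\ge ct^{-1}p^{-u}$. For a fixed effect with $|\mu|=xt$,
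$$
E\big[e^{\mu Y-\mu^2/2};|Y|\le t\big]=p^{wx^2}\Pr(|xt/u+Y|\le t)\le p^{\,\theta_{\max}(x)-u+(u-x)_+^2/u}.
$$
The last exponent is nonincreasing in $u$, and becomes nondecreasing after $u$ is added. Its sum with $\min(\gamma,u)$ is therefore largest at $u=\gamma$, where it is at most $\theta^{\rm d}_\gamma(x)$.

By (A.2), $E\psi(Y)\le t^{-10}(p^{-\gamma}+p^{-u})$. Lemma 1(iii) gives $m(w)\le1+2t^{-10}p^{-\gamma}$. Hence
$$
\prod_jm(w_j)\le\exp(p^{-1}+Ct^{-2}),
$$
and we conclude as in Appendix A.3. ∎

## Appendix B. Lists Attaining the Bounds

By passing to subsequences, we may assume in each case distinction that the same case holds for all $p$. We use the fact that $|\mu+N|$ is stochastically increasing in $|\mu|$.

### B.1 Proof of Proposition 2(c)

We have $S(F;\theta_0)\le S_1+S_2+S_3$, where
$$
S_1=\sqrt p\,|E[\mu;|\mu|\le1]|,\qquad S_2=\sqrt p\,E\min(\mu^2,1),\qquad S_3=E\,p^{\theta_{\max}(|\mu|/t)}.
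$$
One of the following cases must hold.

*Case 1: $S_2\ge t^5$.* By (2.1),
$$
\log{\rm BF}(\mathbf W_s)=\frac{|\mathbf z|^2-p}{2(1+\sqrt p)}-O(1).
$$
By monotonicity we may replace $|\mu_j|$ with $\min(|\mu_j|,1)$. Then $|\mathbf z|^2-p$ has mean $\sqrt pS_2$ and variance $O(p)$, so this Bayes factor diverges.

*Case 2: $S_3\ge t^5$.* Let $t_+=t+2(\log t)/t$. The normal tail bound gives $p\Pr(|z_1|>t_+)\ge ct^{-3}S_3\to\infty$. So some $|z_j|$ exceeds $t_+$ with probability tending to one. Its single-variant model then contributes at least
$$
\frac{(1+t^2)^{-1/2}}{3p}\exp\left\{\frac{t^2t_+^2}{2(1+t^2)}\right\}\ge ct\tag{B.1}
$$
to the average.

*Case 3: $S_2<t^5$ and $S_1\ge t^7$.* Reset the effects with $|\mu_j|>2t$ to zero. The resulting statistic $p^{-1/2}\sum_jz_j$ has absolute mean at least $S_1-2tS_2\ge t^7/2$ and variance at most $1+4t^2$. Hence
$$
{\rm BF}(\mathbf W_b)=2^{-1/2}\exp\Big\{\big(\textstyle\sum_jz_j\big)^2/(4p)\Big\}
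$$
diverges for the modified data. If no effect was reset, these are the actual data. Otherwise, the first SNP with $|\mu_j|>2t$ has $|z_j|>t_+$ with conditional probability tending to one, and (B.1) applies. ∎

### B.2 Averages over subsets

For $f\ge0$, define
$$
T(f,\eta)=\sum_{I\subseteq\{1,\dots,p\},\ |I|\le d}\eta^{|I|}(1-\eta)^{p-|I|}\prod_{j\in I}f(z_j).
$$

**LEMMA 4.** *Let $\min(\gamma,1/4)\le g\le\gamma$ and $p^{g-1}t^{-4}\le\eta<2p^{g-1}t^{-4}$. Suppose that the $z_j$ are i.i.d. and*
$$
1+ct^5p^{-g}\le Ef(z_1)\le2,\qquad Ef(z_1)^2\le Ct^5p^{1-2g}.
$$
*Then $T(f,\eta)\ge e^{c't}$ with probability at least $1-C'/t$, where $c',C'>0$ depend only on $c,C$.*

*Proof.* Without the restriction on $|I|$, the sum is $\Pi=\prod_j(1+\xi_j)$, with $\xi_j=\eta(f(z_j)-1)\ge-1/2$. Thus $\log\Pi\ge\sum_j\xi_j-\sum_j\xi_j^2$. The first sum has mean at least $ct$. Its variance and the mean of the second sum are $O(t^{-3})$. So $\log\Pi\ge ct/2$ except with probability $O(t^{-3})$.

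Given $\mathbf z$, the ratio $T/\Pi$ is the probability that a sum of independent Bernoulli variables is at most $d$. Their means are $\eta f(z_j)/(1+\xi_j)\le2\eta f(z_j)$. Hence $E(1-T/\Pi)\le4\eta p/d\le8/t$, and $T\ge\Pi/2$ except with probability $16/t$. ∎

### B.3 Proof of Propositions 2(b) and 3(b)

Let $\theta$ be $\theta_\gamma$ or $\theta^{\rm d}_\gamma$. By Proposition 2(c), we may assume $S(F;\theta_0)<t^8$. With $U=\{x:\theta(x)>\theta_0(x)\}\subset(0,1/2)$, it follows that
$$
E\big[p^{\theta(|\mu|/t)};|\mu|/t\in U\big]\ge t^{11}.
$$
Cut $(0,1/2)$ into at most $t^2$ intervals of length at most $t^{-2}$. One of them contributes at least $t^9$. Let $x$ be the infimum of its intersection with $U$. Since $\theta$ is 2-Lipschitz, $p^\theta$ varies by at most a factor $e$ on the interval. Therefore
$$
F(|\mu|\ge xt)\ge\epsilon:=t^5p^{-\theta(x)}.
$$

Define
$$
f_b(z)=\cosh(bz)e^{-b^2/2},\qquad f^{\rm d}(z)=\sqrt\gamma\,e^{(1-\gamma)z^2/2}.
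$$
The prior ${\rm N}(0,t^2\mathbf v\mathbf v')$ is the law of $b\mathbf v$ with $b\sim{\rm N}(0,t^2)$. The grid for $\eta$ has at most $t^2$ points, and conditioning only increases the weights of the retained $\mathbf v$. Averaging over signs shows that, for each grid point $\eta$, the two lists satisfy respectively
$$
\overline{\rm BF}\ge\frac1{2t^2}\int T(f_b,\eta)\,{\rm N}(db;0,t^2),\qquad \overline{\rm BF}\ge\frac1{2t^2}T(f^{\rm d},\eta).\tag{B.2}
$$
Both right sides are nondecreasing in each $|z_j|$. It suffices to show that they diverge under $F=(1-\epsilon)\delta_0+\epsilon\delta_{xt}$.

Let $f$ be $f_b$ or $f^{\rm d}$ multiplied by $1(|z|\le t)$, which can only decrease $T$. For a suitable $g$ in the range of Lemma 4, we will verify
$$
\begin{gathered}
f\le p^{1-g},\qquad 1-p^{-g}\le Ef(N)\le1,\qquad Ef(N)^2\le tp^{1-2g},\\
cp^{\theta(x)-g}\le Ef(xt+N)\le p^{\theta(x)-g}.
\end{gathered}\tag{B.3}
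$$
Since $\epsilon\le t^5p^{-1/2}=o(p^{-g})$, these imply
$$
1+ct^5p^{-g}\le Ef(z_1)\le2,\qquad Ef(z_1)^2\le tp^{1-2g}+p^{1-g}\,t^5p^{-g}.
$$
Lemma 4 then applies, and the grid contains an $\eta$ in the required range.

*Subset list.* Since $x$ lies in the closure of $U$, we have $x\le\gamma$ and $\theta(x)=\gamma+(1-\gamma)x^2/\gamma$. Take $g=\gamma$. The bounds on $f$ and $Ef(N)^2$ follow by maximizing $f$ and $f^2\varphi$ on $[-t,t]$. The others follow from
$$
Ef(N)=\Pr(|N|\le\sqrt\gamma\,t),\qquad Ef(xt+N)=p^{\theta(x)-\gamma}\Pr\big(|xt/\gamma+N/\sqrt\gamma|\le t\big).
$$
So the second bound in (B.2) diverges.

*Signed burden list.* Here $x\le\min(\sqrt\gamma,1/2)$ and $\theta(x)=B_\gamma(x)$. Take $y=\max(x,y_\gamma)$ and $g=\Gamma(y)$. The formulas for $B_\gamma$ and $\Gamma$ give
$$
x+y\le1,\qquad\theta(x)=2xy+g,\qquad\min(\gamma,\tfrac14)\le g\le\min\{\gamma,(1-y)^2\}.
$$
For $yt-1/t\le b\le yt$, we have
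$$
\begin{aligned}
f&\le e^{bt-b^2/2}\le p^{1-(1-y)^2},\\
Ef(N)&=\Pr(|b+N|\le t)\ge1-p^{-(1-y)^2},\\
Ef(N)^2&\le e^{b^2}\Pr(|2b+N|\le t)\le p^{2y^2-(2y-1)_+^2}=p^{1-2g},\\
\tfrac12e^{xtb}\Pr(|xt+b+N|\le t)&\le Ef(xt+N)\le\cosh(xtb).
\end{aligned}
$$
The third line uses that $b^2-(2b-t)_+^2/2$ is nondecreasing on $[0,t]$. The probability in the last line is at least $1/3$, because $0\le xt+b\le t$. Thus (B.3) holds uniformly in $b$.

This interval of $b$ has ${\rm N}(0,t^2)$ mass at least $c/t^2$. By Lemma 4, Fubini's theorem and Markov's inequality, with probability tending to one, $T(f_b,\eta)\ge e^{c't}$ on at least half of that mass. The first bound in (B.2) is then at least $ct^{-4}e^{c't}$. ∎

## Appendix C. Linkage Disequilibrium

We now prove Proposition 1. Put $\epsilon=p^{-s}$ and $\mu_0=\sqrt r\,t$. We use two published results.

* **Random submatrices** (a consequence of Tropp, 2008, Theorem 1.1). Let $\mathbf E$ be a symmetric $p\times p$ matrix with zero diagonal, and let $J_0$ contain each index independently with probability $q$. Then
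$$
E\|\mathbf E_{J_0J_0}\|\le C\Big(\log p\,\max_{i,j}|E_{ij}|+\big(\sqrt{q\log p}+q\big)\|\mathbf E\|\Big).
$$

* **Poisson approximation** (Arratia *et al.*, 1989, Theorem 2). Suppose that each indicator $X_i$ is independent of $\{X_j:j\notin\mathcal B_i\}$, where $i\in\mathcal B_i$. The total variation distance from $(X_i)$ to independent Poisson variables with the same means is at most
$$
4\sum_i\Big(\sum_{j\in\mathcal B_i}EX_i\,EX_j+\sum_{j\in\mathcal B_i\setminus\{i\}}EX_iX_j\Big).
$$

### C.1 A nearly uncorrelated subset of SNPs

Call distinct SNPs $i,j$ neighbors if $|R_{ij}|>t^{-3}$. Since $\sum_jR_{ij}^2\le\|\mathbf R\|$, each SNP has at most $\Delta=t^6\|\mathbf R\|=p^{o(1)}$ neighbors. Obtain $\mathbf E$ from $\mathbf R$ by setting the diagonal and the entries between neighbors to zero. Then $\|\mathbf E\|\le\|\mathbf R\|+1+\Delta\le2\Delta$.

Draw $J_0$ with $q=\Delta^{-3}$. The random submatrix bound gives $E\|\mathbf E_{J_0J_0}\|\le C/t$. Delete every member of $J_0$ that has a neighbor in $J_0$. Keep each remaining $j$ independently with probability $\frac12(1-q)^{-\deg j}\le1$, where $\deg j$ is its number of neighbors. Call the resulting set $J$.

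Each SNP belongs to $J$ with probability exactly $q/2$. Its membership is independent of the memberships of all SNPs at graph distance more than two, and at most $1+\Delta^2$ SNPs lie within that distance. Also $\mathbf R_{JJ}=\mathbf I+\mathbf E_{JJ}$. Chebyshev's and Markov's inequalities show that, with probability tending to one,
$$
|J|\ge qp/4=p^{1-o(1)},\qquad\|\mathbf R_{JJ}-\mathbf I\|\le\delta:=t^{-1/2}.\tag{C.1}
$$

### C.2 Proof of Proposition 1(a)

Generate the causal set in a second way. Draw $J$, and make each of its members causal independently with probability $\epsilon'=2\epsilon/q=p^{-s+o(1)}$. Each SNP is still causal with probability $\epsilon$.

Apply the Poisson approximation to this scheme and to the original one. The two laws of the causal set differ in total variation by at most
$$
Cp\Delta^2\epsilon'^2=p^{1-2s+o(1)}\to0.
$$
Attaching signs and noise cannot increase this distance. We may therefore use the second scheme and condition on a set $J$ satisfying (C.1).

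As a function of $\tilde{\mathbf y}$, ${\rm BF}(\mathbf W)$ is the Bayes factor (2.1) for the prior covariance $\mathbf D\mathbf W\mathbf D'$. Let $\mathbf B=\{(1+\delta)\mathbf I-\mathbf R_{JJ}\}^{1/2}$. Append to $\tilde{\mathbf y}$ an artificial observation with law ${\rm N}(\mathbf B\boldsymbol\mu_J,\mathbf I)$ and independent noise. Extend each prior covariance by zeros, which leaves its Bayes factor unchanged.

Stacking $\mathbf D_J$ on $\mathbf B$ gives a matrix with orthogonal columns of length $\sqrt{1+\delta}$; this is the standard Naimark dilation. After a rotation, the enlarged data consist of the independent coordinates $\sqrt{1+\delta}\,\mu_j+N_j$, $j\in J$, and further independent standard normal coordinates. The rotation takes the list to another list of the same size.

The law $F'$ of $\sqrt{1+\delta}\,\mu_j$ satisfies
$$
S(F';\theta_\gamma)=p^{\theta_\gamma(\sqrt r)-s+o(1)}\le t^{-12},
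$$
because $r<r_\gamma(s)$. The form of the lower bound stated at the end of Appendix A.3 applies, uniformly in $J$. Averaging over $J$ completes the proof. ∎

### C.3 Proof of Proposition 1(b) and (c)

Fix one set $J$ satisfying (C.1), and return to the original alternative. The matrix $\mathbf O=\mathbf D_J\mathbf R_{JJ}^{-1/2}$ has orthonormal columns, so
$$
\mathbf z^*=\mathbf O'\tilde{\mathbf y}\sim{\rm N}(\boldsymbol\Psi\boldsymbol\mu,\mathbf I),\qquad\boldsymbol\Psi=\mathbf O'\mathbf D.
$$
Take the signed burden list in dimension $|J|$. Replace each matrix $\mathbf W$ with $\mathbf R_{JJ}^{-1/2}\mathbf W\mathbf R_{JJ}^{-1/2}$, extended by zeros outside $J$. The resulting Bayes factors are exactly (2.1) evaluated at $\mathbf z^*$. This list depends only on $\mathbf R$ and $\gamma$, and has size at most $\exp(p^\gamma)$.

For $j\in J$, we have $\Psi_{jj}=(\mathbf R_{JJ}^{1/2})_{jj}\ge1-\delta$. Each row of $\boldsymbol\Psi$ has length at most $\|\mathbf R\|^{1/2}$, so
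$$
E\Big|\sum_{i\ne j}\Psi_{ji}\mu_i\Big|\le\epsilon\mu_0\sqrt{p\|\mathbf R\|}\to0.\tag{C.2}
$$
This sum is independent of $\mu_j$, and $\epsilon|J|\to\infty$. With probability tending to one, at least $\epsilon|J|/2$ coordinates of $\boldsymbol\Psi\boldsymbol\mu$ therefore have absolute value at least $\mu_1=(1-\delta)\mu_0-1$.

Drop the term $\mathbf W_b$ from the average. What remains is a symmetric function of the $|z_j^*|$, nondecreasing in each. Compare with i.i.d. effects from
$$
F^*=(1-\epsilon/4)\delta_0+(\epsilon/4)\delta_{\mu_1},
$$
which produce at most $\epsilon|J|/2$ nonzero means with probability tending to one. It suffices to prove divergence under $F^*$.

In dimension $|J|$, we have $S(F^*;\theta_\gamma)=p^{\theta_\gamma(\sqrt r)-s+o(1)}$, which grows as a power of $p$ when $r>r_\gamma(s)$. Proposition 2(b) applies. Its proof uses $\mathbf W_b$ only in Case 3 of Appendix B.1, and that case cannot occur because $S_1=0$ for $F^*$. This proves (b).

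For (c), write
$$
\mathbf z_J=(\mathbf R\boldsymbol\mu)_J+\boldsymbol\zeta+\sqrt{1-\delta}\,\mathbf N,
$$
where $\mathbf N$ is standard normal and $\boldsymbol\zeta\sim{\rm N}(0,\mathbf R_{JJ}-(1-\delta)\mathbf I)$ is independent of it. Each $\zeta_j$ has variance $\delta\to0$, and (C.2) also holds with $\mathbf R$ in place of $\boldsymbol\Psi$. So with probability tending to one, at least $\epsilon|J|/2$ coordinates of $(\mathbf R\boldsymbol\mu)_J+\boldsymbol\zeta$ have absolute value at least $\mu_0-1$.

Given $\boldsymbol\mu$ and $\boldsymbol\zeta$, the corresponding $|z_j|$ exceed $t_+$ independently, each with probability at least $p^{-(1-\sqrt r)_+^2-o(1)}$. The expected number of exceedances is at least $p^{\theta_{\max}(\sqrt r)-s-o(1)}$, which diverges when $r>r_{\max}(s)$. Hence one occurs with probability tending to one, and (B.1) proves (c). ∎
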